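# The sum-of-squares hierarchy on the sphere below level $d$: nearly tight lower bounds for matrix polynomials and separable states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sum-of-squares upper bounds on the largest eigenvalue, over the unit sphere of $\mathbb R^d$, of a positive semidefinite matrix-valued form of degree $2n$. At levels $n\le \ell\le d$, the kernel method of Fang and Fawzi guarantees an approximation ratio $O_n((d/\ell)^n)$ for matrices of every size. We show that, when the matrix size is unrestricted, this guarantee is optimal up to a factor $\exp(O_n((\log\log (16d/\ell))^2))$. Replacing polynomials by other functions helps little. For any space of dimension $N\ge(d+1)^n$, the worst ratio is at least $(d/\log N)^n\exp(-O(n(\log\log 16d)^2))$. In quantum information, we deduce that level $\ell\le d_B$ of the one-sided DPS hierarchy can overestimate the Best Separable State value by a factor $(d_B/\ell)^{1-o(1)}$, when the system that is not extended is large. A factor $1+d_B/\ell$ is guaranteed even without partial transpose constraints.

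## 1 Introduction

Let $F(x)$ be a real symmetric $k\times k$ matrix whose entries are homogeneous polynomials of degree $2n$ in $d\geq 2$ variables. This paper is about the quantity

$$F_{\max}=\max_{x\in S^{d-1}}\lambda_{\max}(F(x)).$$

The case $k=1$ is polynomial optimization on the sphere. The case $n=1$, with $k$ arbitrary, contains the Best Separable State problem of quantum information theory. We ask how well sums of squares can approximate $F_{\max}$ if the guarantee has to hold for all $k$.

### 1.1 Sum-of-squares hierarchy

A matrix function is *$\ell$-sos on $S^{d-1}$* if it agrees on the sphere with $UU^{\mathsf T}$, where $U$ is a rectangular matrix of polynomials of degree at most $\ell$. Level $\ell$ of the hierarchy gives the upper bound

$$F_\ell=\inf\{\gamma:\ \gamma I-F\text{ is $\ell$-sos on }S^{d-1}\}\ \ge\ F_{\max}.$$

Suppose that $F\succeq0$ on the sphere. Fang and Fawzi [FF21, Theorem 6] bound $F_\ell/F_{\max}$ at every level by a quantity that does not involve $k$. When $\ell$ is a large multiple of $d$, their bound is $1+O_n(d^2/\ell^2)$. At lower levels it gives (see Section 2)

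$$F_\ell\le \mathsf C_n\,(d/\ell)^n\,F_{\max}\qquad(n\le\ell\le d).\tag{1}$$

The limit $\ell\to\infty$ in fixed dimension is now well understood. Blomenhofer et al. [B+26] have announced the faster rate $O(\ell^{-4})$ for scalar polynomials. Zeiss and Berta [ZB26] have shown that $\ell^{-2}$ is the true rate for the Best Separable State problem.

The range (1) contains all levels at which the relaxation has size subexponential in $d$. For scalar forms, (1) can be improved to $O_n((d/\ell)^{n-1})$ [BGG+17], and random scalar forms exhibit a ratio of only about $d^{(n-1)/2}$ at the lowest level [BGL17]. Our first result is that for matrices, (1) is essentially the truth. Throughout, we write

$$\Lambda(K)=\exp\big(\mathsf C\,(\log\log 16K)^2\big)\qquad (K\ge 1),$$

where $\mathsf C$ is a sufficiently large absolute constant. Note that $\Lambda(K)=K^{o(1)}$.

**Theorem 1.** *For all $1\le n\le\ell\le d$ there is a matrix-valued form $F\succeq 0$ of degree $2n$ in $d$ variables, of some finite size, such that $F_{\max}=1$ and*

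$$F_\ell\ \ge\ \left(\frac{d}{\ell\,\Lambda(d/\ell)}\right)^{n}.$$

We make three comments.

- The gap between Theorem 1 and (1) depends on $d$ and $\ell$ only through $d/\ell$. The theorem is therefore informative from constant levels up to a small constant times $d$.
- The form is $F(x)=B(x)^{2n}$, where $B(x)=\sum_jx_jB_j$ is a linear pencil that does not depend on $n$.
- Our matrices are very large. We make no claim about matrices of size polynomial in $d$.

### 1.2 Certificates built from arbitrary functions

One could try to beat (1) by changing the functions that are squared. Let $\mathcal W$ be any vector space of real functions on $S^{d-1}$. Call a matrix function *$\mathcal W$-sos* if it equals $UU^{\mathsf T}$ with all entries of $U$ in $\mathcal W$, and put

$$F_{\mathcal W}=\inf\{\gamma:\ \gamma I-F\text{ is $\mathcal W$-sos}\}.$$

**Theorem 2.** *For all $n\ge1$, $d\ge2$ and $N\ge(d+1)^n$ there is a matrix-valued form $F\succeq0$ of degree $2n$ in $d$ variables, of some finite size, such that $F_{\max}=1$ and*

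$$F_{\mathcal W}\ \ge\ \left(\frac{d}{\Lambda(d)\log N}\right)^{n}\qquad\text{whenever }\dim\mathcal W\le N .$$

The space $\mathcal W$ may depend on $F$, and its elements need not be continuous. Polynomials of degree at most $\ell$ form a space of dimension at most $(d+1)^\ell$. So for fixed $n$, no space of this dimension improves the guarantee (1) by more than a factor $\exp(O_n((\log\log 16d)^2))$.

Lower bounds for general semidefinite relaxations go back to Lee, Raghavendra and Steurer [LRS15], and were recently made exponential or nearly exponential for discrete problems [KL26, Exp26]. What Theorem 2 adds in the present setting is the nearly exact tradeoff between size and approximation ratio.

### 1.3 The Best Separable State problem

For a Hermitian operator $M$ on $\mathbb C^{d_A}\otimes\mathbb C^{d_B}$, let $h_{\rm Sep}(M)$ be the maximum of $\operatorname{Tr}[M\rho]$ over separable states $\rho$. Level $\ell$ of the Doherty–Parrilo–Spedalieri hierarchy [DPS04] maximizes over a larger set ${\rm DPS}_\ell$. It consists of the states that extend to $\mathbb C^{d_A}\otimes{\rm Sym}^\ell(\mathbb C^{d_B})$ with a positive partial transpose (PPT) across every cut.

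Navascués, Owari and Plenio [NOP09] showed that for $\ell\gg d_B$ the PPT constraints reduce the error from $O(d_B/\ell)$ to $O(d_B^2/\ell^2)$. We show that below level $d_B$ they gain almost nothing in the worst case.

**Theorem 3.** *For all $1\le\ell\le d_B$ with $d_B\geq 2$,*

$$\frac{d_B}{2\,\ell\,\Lambda(d_B/\ell)}\ \le\ \sup_{d_A}\ \sup_{0\ne M\succeq0}\ \frac{h_{{\rm DPS}_\ell}(M)}{h_{\rm Sep}(M)}\ \le\ 1+\frac{d_B}{\ell}.$$

The upper bound comes from [NOP09] and does not use the PPT constraints. The lower bound is our contribution. The earlier limitations in [HNW19, GHR26] concern additive error for two systems of equal dimension, and those in [ZB26] concern fixed dimensions.

### 1.4 Overview of proof

Attach to each vertex of a graph a symmetric involution, and let two of them commute when their vertices are not adjacent. An independent set then selects a commuting family, which can be substituted for the variables of a polynomial. A pseudo-distribution on independent sets does the same for polynomials of low degree. This produces a functional that is nonnegative on matrix sums of squares. Commutation graphs and semidefinite bounds for independent sets were linked earlier in [HO22].

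If the involutions satisfy no other relations, a normalized sum of them has norm at most $2\sqrt\alpha$, where $\alpha$ is the independence number. Inequalities of this type are known for graph products [CKL21, CM25, OTY25] and descend from [Haa79]. With a single graph one would inherit the losses in known integrality gaps. These have the form $\exp(O(\sqrt{\log K\log\log K}))$ for a gap $K$ [Tul09].

The main new step is to use a product of graphs of rapidly increasing size. Suppose the factors have independence numbers $\alpha_i$ and independence ratios $\delta_i$. We show that the moments of order $2p$ are controlled by

$$\sqrt{\alpha_1}+\sqrt{\delta_1\alpha_2}+\sqrt{\delta_1\delta_2\alpha_3}+\dots+\sqrt{\delta_1\cdots\delta_m\,p}.$$

The small ratios of the early factors thus pay for the large size of the later ones, and $O(\log\log 16K)$ crude gap instances suffice. Taking $p$ proportional to $d$ and removing a small subspace turns the moment bound into a norm bound on the whole sphere.

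For Theorem 2 we use that our functional is bounded in $L^2$. After noise is applied, a certificate of dimension $N$ is close in $L^2$ to one of degree about $\log N$.

**Organization.** Section 2 collects the tools. Theorems 1 and 2 are proved in Sections 3 and 4, and Theorem 3 in Section 5. The appendices prove two technical lemmas.

## 2 Background

**The upper bound (1).** Normalize $F_{\max}=1$ and apply [FF21, Theorem 6] to $|x|^{2n}I-F$. It gives

$$F_\ell\le1+\tfrac12\mathsf B_{2n}\sum_{r=1}^n|\lambda_{2r}^{-1}-1|.$$

Here $\mathsf B_{2n}$ depends only on $n$, and the $\lambda_{2r}$ are the Gegenbauer coefficients of the square of any polynomial of degree $\ell$, scaled so that $\lambda_0=1$. For $t^{2\ell}$ one has $\lambda_{2r}=\prod_{i<r}\frac{\ell-i}{\ell+d/2+i}$ [Ble04]. When $r\le n\le\ell\le d$, each factor is at least $\ell/(3nd)$, and (1) follows.

**Functions on a cube.** A scalar or matrix function $Y$ on $\{\pm1\}^{\mathcal A}$ has a Fourier expansion $Y=\sum_{S\subseteq\mathcal A}\hat Y(S)\chi_S$, which defines its degree. We write $\mathbb E$ for the uniform average and $\|Y\|_r=(\mathbb E\|Y\|_F^r)^{1/r}$, where $\|\cdot\|_F$ is the Frobenius norm. The spectral norm of a matrix is $\|\cdot\|$. The noise operator $T_t$ multiplies $\chi_S$ by $e^{-t|S|}$. Equivalently, it averages over a random set of coordinates that contains each one independently with probability $1-e^{-t}$.

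**Pseudo-distributions.** A *pseudo-distribution of level $\ell$* on a graph is a real function $\mu$ on vertex sets of size at most $2\ell$ with three properties:

- $\mu(\emptyset)=1$;
- $\mu(S)=0$ if $S$ contains an edge;
- the matrix $[\mu(S\cup S')]_{|S|,|S'|\le\ell}$ is positive semidefinite.

The $2\times2$ minors show that $|\mu|\le1$. The *density* of $\mu$ is the average of $\mu(\{v\})$ over the vertices. We also view $\mu$ as a linear functional on polynomials of degree at most $2\ell$ in variables $y_v$ with $y_v^2=y_v$. It is nonnegative on squares of polynomials of degree at most $\ell$.

**Right-angled Coxeter groups.** Let $\mathcal A$ be a finite alphabet in which some pairs of distinct letters are declared to *conflict*. Let $\Gamma$ be the group generated by $\mathcal A$, with relations $a^2=1$ for all letters and $ab=ba$ for all pairs that do not conflict. Write $|w|$ for word length. Then $|aw|=|w|\pm1$, and we put $D(w)=\{a:|aw|<|w|\}$.

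The letters of $D(w)$ are pairwise free of conflict, and $w$ has a shortest expression that begins with their product [BB05, Sections 2.3–2.4]. Consequently

$$|D(w)|\le|w|,\qquad D(w)\setminus\{a\}\subseteq D(aw)\quad\text{for }a\in D(w).\tag{2}$$

The group $\Gamma$ is finitely generated and linear [BB05, Chapter 4], hence residually finite by Malcev's theorem.

**Two technical lemmas.** The first lemma supplies the graphs. It is a standard construction [FGL+96, Gri01, Sch08, Tul09]. We need bounds that are uniform in both parameters, so we prove it in Appendix A.

**Lemma 4.** *Let $q\ge32$ be a power of two and let $\ell\ge1$. There is a graph with vertex set $V$ and independence number $\alpha$ such that*

$$|V|\le2^{10q}\ell,\qquad\alpha\le2^{9q}\ell,\qquad\alpha/|V|\le2^{-q/2},$$

*and which has a pseudo-distribution of level $\ell$ and density $1/q$.*

The second lemma is used only for Theorem 2. An approximation theorem of this kind appears in [Exp26], together with the strategy of writing a noisy positive function as a smooth square plus a small positive remainder. We claim no novelty for it. Appendix B proves the version we need.

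**Lemma 5.** *Let $Q$ be an $N\times N$ symmetric matrix function on a cube with $0\preceq Q\preceq I$, and let $h\ge2$. There is a matrix function $H$ of degree $O(h\log^2h)$, with an absolute implied constant, such that*

$$\|T_6Q-HH^{\mathsf T}\|_2\le25Ne^{-h}.$$

## 3 Proof of Theorem 1

All three theorems rest on the following statement. For a finite set $V$, let $\mathcal A=V\times\{1,\dots,d\}$ and define $x:\{\pm1\}^{\mathcal A}\to\mathbb R^d$ by

$$x_j(\varepsilon)=|V|^{-1/2}\sum_{v\in V}\varepsilon_{v,j}.$$

Let $\Lambda_0$ be defined like $\Lambda$, with an absolute constant $\mathsf C_0$ that is fixed below.

**Theorem 6.** *Suppose that $K=d/\ell\geq 1$ satisfies $K\ge\Lambda_0(K)$, and put $\theta=(\ell\Lambda_0(K))^{-1/2}$. There exist*

- *a set $V$ with $\log|V|=O(\log^22d)$,*
- *a real symmetric $k\times k$ pencil $B$ with $\max_{u\in S^{d-1}}\|B(u)\|=1$, and*
- *a linear functional $\tilde{\mathbb E}$ on $k\times k$ matrix functions on $\{\pm1\}^{\mathcal A}$*

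*with the following properties.*

*(a) $\tilde{\mathbb E}[UU^{\mathsf T}]\ge0$ whenever $\deg U\le\ell$.*

*(b) $\tilde{\mathbb E}[fI]=\mathbb Ef$ and $|\tilde{\mathbb E}[fA]|\le\|f\|_2\|A\|$, for every scalar function $f$ and every constant matrix $A$.*

*(c) $\tilde{\mathbb E}[\,|x|^{2r-2}B(x)]\ge\theta\,\mathbb E|x|^{2r}$ for $1\le r\le\ell$.*

We prove Theorem 6 first and then deduce Theorem 1.

**The product graph.** Let $q_*$ be the least power of two with $q_*\ge\max(32,\log_2K)$. For each $q=32,64,\dots,q_*$ take 36 copies of the graph of Lemma 4. List them as $G_1,\dots,G_m$ in nondecreasing order of $q$, so that $m\le36\log_2q_*$. Let $V_i$, $\alpha_i$ and $\mu_i$ be their vertex sets, independence numbers and pseudo-distributions, and let $\delta_i=\alpha_i/|V_i|$. Set $p=10d$ and $\alpha_{m+1}=p$. Then

$$\delta_1\cdots\delta_{i-1}\,\alpha_i\le2^{288}\ell\qquad(1\le i\le m+1).\tag{3}$$

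For a graph with $q=32$ this is immediate. A graph with $q\ge64$ is preceded by 36 graphs with parameter $q/2$, whose ratios multiply to at most $2^{-9q}$. For $i=m+1$, use $\delta_1\cdots\delta_m\le2^{-q_*}\le1/K$.

Let $V=V_1\times\dots\times V_m$. Two tuples are adjacent if they are adjacent in at least one coordinate. We have

$$\log_2|V|\le720q_*+m\log_2\ell=O(\log^22d).$$

Put $\mu(S)=\prod_i\mu_i(S_i)$, where $S_i$ is the projection of $S$ to $V_i$. By the Schur product theorem, $\mu$ is a pseudo-distribution of level $\ell$ on this graph. Its density $c$ is at least $q_*^{-m}$.

Set $W=2^{145}(m+1)\sqrt\ell$. Since $\log q_*=O(\log\log16K)$, we can fix $\mathsf C_0$ so that $\Lambda_0(K)\ge64W^2/(c^2\ell)$. As $d\ge K\ge\Lambda_0(K)$, this gives

$$\theta\le\frac c{8W},\qquad c\ge\frac2d.\tag{4}$$

**The matrices.** Let letters $(v,j),(v',j')\in\mathcal A$ conflict when $v$ and $v'$ are adjacent, and let $\Gamma$ be the associated group. Choose a finite quotient of $\Gamma$ in which every nonidentity element of length at most $2p$ remains nontrivial. Let $k$ be its order, and let $g_a$ be the matrix of the letter $a$ in its regular representation. Each $g_a$ is a real symmetric involution.

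Write $\tau=\frac1k\operatorname{Tr}$ and $\|A\|_\tau=\tau(AA^{\mathsf T})^{1/2}$. On a product of at most $2p$ of the $g_a$, the value of $\tau$ is $1$ if the word is trivial in $\Gamma$ and $0$ otherwise. Define

$$B^\circ_j=|V|^{-1/2}\sum_{v\in V}g_{v,j},\qquad B^\circ(u)=\sum_ju_jB_j^\circ .$$

**Proposition 7.** *For every unit vector $u\in\mathbb R^d$ we have $\tau(B^\circ(u)^{2p})\le W^{2p}$.*

*Proof.* For $a=(v,j)$ put $\xi_a=u_j|V|^{-1/2}$. On $\ell^2(\Gamma)$ consider the operators

$$(bf)(w)=\sum_{a\in\mathcal A}\xi_af(aw),\qquad(Zf)(w)=\sum_{a\in D(w)}\xi_af(aw).$$

Then $b=Z+Z^*$, and $\tau(B^\circ(u)^{2p})=\|b^p\mathbf 1_e\|^2$, where $\mathbf 1_e$ is the indicator of the identity. Let $\Pi$ be the projection onto functions supported on $\{|w|\le p\}$. Since $b^p\mathbf 1_e=(\Pi b\Pi)^p\mathbf 1_e$, it suffices to show that $\|\Pi Z\|\le W/2$.

Let $A_i(w)\subseteq V_i$ be the set of coordinates $v_i$ of the letters $(v,j)\in D(w)$. It is independent in $G_i$, so $|A_i(w)|\le\alpha_i$. For $a=(v,j)\notin D(w)$, let $\kappa(a,w)$ be the least $i$ with $v_i\notin A_i(w)$, or $m+1$ if there is none. Under the probability weights $\xi_a^2$, the coordinates $v_i$ are independent and uniform. Hence, for every $w$,

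$$\sum_{a\notin D(w):\ \kappa(a,w)=i}\xi_a^2\ \le\ \delta_1\cdots\delta_{i-1}.\tag{5}$$

Split $Z=Z_1+\dots+Z_{m+1}$, where

$$(Z_if)(w)=\sum_{a\in D(w):\ \kappa(a,aw)=i}\xi_af(aw).$$

We claim that this sum has at most $\alpha_i$ terms when $|w|\le p$. For $i=m+1$ this follows from (2). For $i\le m$, let $a\ne a'$ both occur in the sum. By (2), $a'\in D(aw)$, so the $i$-th coordinate of $a'$ lies in $A_i(aw)$, whereas that of $a$ does not. The letters in the sum therefore have distinct $i$-th coordinates, all in $A_i(w)$. This proves the claim.

By Cauchy–Schwarz, the substitution $w'=aw$, and (5),

$$\|\Pi Z_if\|^2\le\alpha_i\sum_{w'}f(w')^2\sum_{a\notin D(w'):\ \kappa(a,w')=i}\xi_a^2\le\alpha_i\,\delta_1\cdots\delta_{i-1}\|f\|^2.$$

Now (3) gives $\|\Pi Z\|\le(m+1)2^{144}\sqrt\ell=W/2$. ∎

**From moments to norms.** Take a $\frac12$-net of $S^{d-1}$ with at most $5^d$ points. For each $u$ in the net, Proposition 7 shows that the eigenvalues of $B^\circ(u)$ outside $[-2W,2W]$ have total multiplicity at most $4^{-p}k$. Let $P$ be the orthogonal projection onto the orthogonal complement of all the corresponding eigenvectors. Then $\tau(I-P)\le5^d4^{-p}$.

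Put $B'_j=PB^\circ_jP$ and $\beta=\max_{|u|=1}\|B'(u)\|$. On the net we have $\|B'(u)\|\le2W$. Thus $\beta\le2W+\beta/2$, that is,

$$\beta\le4W.\tag{6}$$

In a trivial word every letter occurs an even number of times, so $\tau((B_j^\circ)^4)\le3$. By Cauchy–Schwarz and $p=10d$,

$$\|B'_j-B^\circ_j\|_\tau\le2\|B_j^\circ(I-P)\|_\tau\le2\,(3\cdot5^d4^{-p})^{1/4}\le\frac{5^{-d}}d.\tag{7}$$

**The functional.** For $S\subseteq\mathcal A$, let $\mu(S)$ denote the value of $\mu$ on the set of vertices occurring in $S$. Let $g_S=\prod_{a\in S}g_a$ if $S$ has no conflict, and $g_S=0$ otherwise. Each $g_S$ is symmetric. Define

$$\tilde{\mathbb E}[Y]=\sum_{|S|\le2\ell}\mu(S)\,\tau\big(g_S\hat Y(S)\big).$$

*Proof of (a).* We have

$$\tilde{\mathbb E}[UU^{\mathsf T}]=\frac1k\sum_{|S|,|S'|\le\ell}\operatorname{Tr}\Big(\hat U(S')^{\mathsf T}\,\mu(S\triangle S')\,g_{S\triangle S'}\,\hat U(S)\Big).$$

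It is enough to show that the block matrix $[\mu(S\triangle S')g_{S\triangle S'}]$ is positive semidefinite. Write $y_a=y_v$ for $a=(v,j)$. For $R\subseteq S$ put

$$h_{S,R}=\prod_{a\in R}(1-y_a)\prod_{a\in S\setminus R}y_a .$$

Since $y_a^2+(1-y_a)^2=1$, we have $\sum_{R\subseteq S\cap S'}h_{S,R}h_{S',R}=\prod_{a\in S\triangle S'}y_a$. If $(S\cup S')\setminus R$ has a conflict, then $\mu(h_{S,R}h_{S',R})=0$. If it has none, then $g_{S\setminus R}\,g_{S'\setminus R}=g_{S\triangle S'}$. Therefore

$$\mu(S\triangle S')\,g_{S\triangle S'}=\sum_{R\subseteq S\cap S'}g_{S\setminus R}\ \mu(h_{S,R}h_{S',R})\ g_{S'\setminus R}.$$

For fixed $R$, the scalar matrix $[\mu(h_{S,R}h_{S',R})]_{S,S'\supseteq R}$ is positive semidefinite, because $\deg h_{S,R}\le\ell$. So each $R$ contributes a positive semidefinite block matrix.

*Proof of (b).* The nonzero $g_S$ with $|S|\le2\ell$ are orthonormal for $\tau$, since $4\ell\le2p$. Also $g_\emptyset=I$. Hence $\tilde{\mathbb E}[fI]=\hat f(\emptyset)=\mathbb Ef$. Bessel's inequality and $|\mu|\le1$ give

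$$|\tilde{\mathbb E}[fA]|\le\|f\|_2\|A\|_\tau\le\|f\|_2\|A\|.\tag{8}$$

*Proof of (c).* Let $a_r=\mathbb E|x|^{2r}$. Jensen's inequality and comparison with Gaussian moments give $d^r\le a_r\le(d+2r)^r$. Put $f_j=|x|^{2r-2}x_j$. The coefficient $\hat f_j(\{(v,j)\})$ does not depend on $v$, so by orthonormality

$$\tilde{\mathbb E}[f_jB_j^\circ]=|V|^{-1/2}\sum_v\mu(\{v\})\,\hat f_j(\{(v,j)\})=c\,\mathbb E[f_jx_j].$$

These values sum to $ca_r$. Since $r\le d$, we also have

$$\sum_j\|f_j\|_2\le(d\,a_{2r-1})^{1/2}\le(5d)^r\le5^da_r.$$

Using (7), (8) and (4), we obtain

$$\tilde{\mathbb E}[\,|x|^{2r-2}B'(x)]\ge(c-1/d)\,a_r\ge ca_r/2 .$$

In particular $\beta>0$. Set $B=B'/\beta$. By (4) and (6), $c/(2\beta)\ge\theta$. This finishes the proof of Theorem 6. ∎

**Proof of Theorem 1.** Take $\mathsf C\ge\mathsf C_0$. If $d/\ell<\Lambda(d/\ell)$, the scalar form $x_1^{2n}$ will do. Otherwise apply Theorem 6 and let $F=B^{2n}$. Then $F\succeq0$ and $F_{\max}=1$.

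Suppose that $\gamma^nI-F$ is $\ell$-sos, with $\gamma\ge1$. The polynomial

$$z^{2n}-\gamma^n-n\gamma^{n-1}(z^2-\gamma)$$

is nonnegative on $\mathbb R$. It is therefore a sum of squares of polynomials of degree at most $n\le\ell$. Substituting $z=B$ and adding $\gamma^nI-F$ shows that $\gamma I-B^2$ is $\ell$-sos on the sphere.

A matrix-valued quadratic form is $\ell$-sos on the sphere exactly when its product with $|x|^{2\ell-2}$ is a sum of squares on $\mathbb R^d$ [FF21, Lemma 13]. Apply this to $\gamma|x|^2I-B(x)^2$, and add $|x|^{2\ell-2}(B(x)-sI)^2$ with $s=\theta d$. We find that

$$\gamma|x|^{2\ell}I-2s|x|^{2\ell-2}B(x)+s^2|x|^{2\ell-2}I=U(x)U(x)^{\mathsf T},\qquad \deg U\le\ell .$$

Substitute $x=x(\varepsilon)$, which is linear in $\varepsilon$, and apply $\tilde{\mathbb E}$. Properties (a)–(c) give

$$\gamma a_\ell-2s\theta a_\ell+s^2a_{\ell-1}\ge0.$$

By Hölder's inequality, $a_\ell\ge a_1a_{\ell-1}=d\,a_{\ell-1}$. Hence

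$$\gamma\ge2s\theta-\frac{s^2}d=\theta^2d=\frac d{\ell\,\Lambda_0(d/\ell)}.\qquad∎$$

## 4 Proof of Theorem 2

**Parameters.** As before, we may assume $d\ge\Lambda(d)\log N$. Put $\ell=\lceil\mathsf C_1\log^3(2d)\log N\rceil$, where $\mathsf C_1$ is an absolute constant chosen below. For $\mathsf C$ large in terms of $\mathsf C_0$ and $\mathsf C_1$,

$$4e^{12}\,\ell\,\Lambda_0(d)\le\Lambda(d)\log N\le d.\tag{9}$$

So Theorem 6 applies. Let $F=B^{2n}$.

Suppose that $\gamma^{2n}I-F$ is $\mathcal W$-sos, with $\gamma\ge1$ and $\dim\mathcal W\le N$. We must show that $\gamma^2\ge d/(\Lambda(d)\log N)$, so we may assume $\gamma\le\sqrt d$.

The polynomial $z^{2n}-\gamma^{2n}-2n\gamma^{2n-1}(z-\gamma)$ is nonnegative on $\mathbb R$. Arguing as in Section 3, we see that $\gamma I-B$ is $\mathcal W'$-sos, where $\mathcal W'$ is the sum of $\mathcal W$ and the polynomials of degree at most $n$. Its dimension is at most $N+(d+1)^n\le2N$. By homogeneity, we get on the cube

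$$Y:=\gamma|x|I-B(x)=UU^{\mathsf T},$$

where the entries of $U$ span a space of dimension $N'\le2N$. (We set $U=0$ where $x=0$.) Since $|x|\le\sqrt{d|V|}$, we have $\|Y\|\le2d\sqrt{|V|}$ everywhere.

**Normalizing the certificate.** Fix a basis of this space. Choose points $\varepsilon^1,\dots,\varepsilon^{N'}$ of the cube that maximize the absolute value of the determinant of its evaluation matrix. By Cramer's rule, the Lagrange basis $w_1,\dots,w_{N'}$ for these points satisfies $|w_i|\le1$. Moreover $U=\sum_iw_iU_i$, where $U_i=U(\varepsilon^i)$. Put

$$Q=\frac{ww^{\mathsf T}}{N'},\qquad\Phi(X)=N'\sum_{i,j}X_{ij}U_iU_j^{\mathsf T}.$$

Then $0\preceq Q\preceq I$ and $Y=\Phi(Q)$. Since $\|U_iU_j^{\mathsf T}\|\le2d\sqrt{|V|}$, property (b) gives, for every matrix function $X$,

$$|\tilde{\mathbb E}[\Phi(X)]|\le2N'^2d\sqrt{|V|}\;\|X\|_2.\tag{10}$$

**Lowering the degree.** Apply Lemma 5 to $Q$ with $h=\log(400N^3d\sqrt{|V|})$. We have $h=O(\log N\log2d)$ because $N\ge d$, and $\log h=O(\log2d)$ because $\log N\le d$. For a suitable $\mathsf C_1$, the resulting $H$ thus has degree at most $\ell$. Now

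$$\Phi(HH^{\mathsf T})=N'\sum_r\Big(\sum_iH_{ir}U_i\Big)\Big(\sum_iH_{ir}U_i\Big)^{\mathsf T},$$

so $\tilde{\mathbb E}[\Phi(HH^{\mathsf T})]\ge0$ by (a). By (10) and the choice of $h$,

$$\tilde{\mathbb E}[T_6Y]=\tilde{\mathbb E}[\Phi(T_6Q)]\ge-1.$$

On the other hand, $B(x)$ is linear in $\varepsilon$. Properties (b) and (c) give

$$\tilde{\mathbb E}[T_6Y]=\gamma\,\mathbb E|x|-e^{-6}\,\tilde{\mathbb E}[B(x)]\le\gamma\sqrt d-e^{-6}\theta d.$$

Since $\gamma\sqrt d\ge1$, it follows that $2\gamma\sqrt d\ge e^{-6}\theta d$. By (9),

$$\gamma^2\ge\frac{d}{4e^{12}\,\ell\,\Lambda_0(d/\ell)}\ge\frac d{\Lambda(d)\log N}.\qquad∎$$

## 5 Relation to quantum state extendibility

We use the duality theorem of Fang and Fawzi [FF21, Theorem 12]. For a real symmetric $M$ and $\gamma=h_{{\rm DPS}_\ell}(M)$, it says that

$$|y|^{2\ell-2}\Big(\gamma|z|^2|y|^2-(z\otimes y)^\dagger M(z\otimes y)\Big)\tag{11}$$

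is a sum of squares of real polynomials in the real and imaginary parts of $z\in\mathbb C^{d_A}$ and $y\in\mathbb C^{d_B}$.

**Proof of Theorem 3.** Suppose that $\rho$ extends to $\mathbb C^{d_A}\otimes{\rm Sym}^\ell(\mathbb C^{d_B})$. By [NOP09], the state $(\ell\rho+\rho_A\otimes I)/(\ell+d_B)$ is separable. Pairing it with $M\succeq0$ gives the upper bound.

For the lower bound, take $F=B^2$ from Theorem 1 with $n=1$ and $d=d_B$. Let $d_A$ be the size of $B$, and put

$$M=\sum_{i,j}B_iB_j\otimes e_ie_j^{\mathsf T}=\Big(\sum_iB_i\otimes e_i\Big)\Big(\sum_jB_j\otimes e_j\Big)^{\mathsf T}\succeq0.$$

Then $(z\otimes y)^\dagger M(z\otimes y)=|B(y)z|^2$. For a complex unit vector $y$ we have $\|B(y)\|\le|\operatorname{Re}y|+|\operatorname{Im}y|\le\sqrt2$. Hence $h_{\rm Sep}(M)\le2$.

Now restrict (11) to real $z$ and $y$. The restriction is bihomogeneous of degree $(2,2\ell)$, so the polynomials that are squared are bihomogeneous of degree $(1,\ell)$. This means that $\gamma I-B(y)^2$ is $\ell$-sos on $S^{d_B-1}$. Therefore

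$$h_{{\rm DPS}_\ell}(M)\ge F_\ell\ge \frac{d_B}{\ell\,\Lambda(d_B/\ell)}.\qquad∎$$

**Remark.** Let $\rho\in{\rm DPS}_\ell$ attain $h_{{\rm DPS}_\ell}(M)$, and let $2\ell\Lambda(d_B/\ell)/d_B<s\le1$. Since $M\succeq0$, the state $s\rho+(1-s)\sigma$ is entangled for every state $\sigma$. By contrast, the result of [NOP09] used above makes it separable for $s=\ell/(\ell+d_B)$ and $\sigma=\rho_A\otimes I/d_B$.

## 6 Conclusions

For matrices of unrestricted size and levels $\ell\le d$, the kernel bound $(d/\ell)^n$ has the correct exponent. Other kernels, other methods of analysis and other spaces of functions can improve it only by subpolynomial factors.

We do not know whether the factor $\Lambda$ can be replaced by a constant, or how large the matrices in Theorem 1 must be. Our examples also do not address hierarchies that extend both quantum systems.

## Appendix A. Proof of Lemma 4

Write $q=2^f$ and $t=q-1$. Let $\mathcal C\subset\mathbb F_2^t$ be the Hadamard code, whose $q$ words are $(\langle z,\omega\rangle)_{\omega\in\mathbb F_2^f\setminus0}$ for $z\in\mathbb F_2^f$. Nonzero words of $\mathcal C^\perp$ have weight at least 3. Put $D=t\ell$ and $s=2^{8t+14}\cdot8D$.

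Take $t$ disjoint groups of $s$ Boolean variables, and form $s2^{t-f}$ independent random constraints. A constraint $e$ has $t$ slots, each filled with a uniform variable from the corresponding group. It also has a uniform shift $b_e\in\mathbb F_2^t$. It is satisfied when the values in its slots form a word of $\mathcal C+b_e$.

The vertices of the graph are the pairs consisting of a constraint and a satisfying assignment to its variables. Two vertices are adjacent if they disagree on some variable. Thus $|V|=s2^t$.

**Independent sets.** An independent set extends to an assignment satisfying at least as many constraints as the set has vertices. For a fixed assignment, the number $X$ of satisfied constraints is binomial with mean $s$, so $\mathbb E2^X\le e^s$. A union bound gives

$$\Pr[\alpha\ge(t+4)s]\le2^{ts}e^s2^{-(t+4)s}<\tfrac12.$$

If $\alpha<(t+4)s$ and $q\ge32$, the three inequalities of the lemma hold.

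**Expansion.** Fix $r\le8D$ constraints and expose their slots in order. Call a slot a *repeat* if its variable has already appeared. Each slot is a repeat with conditional probability at most $r/s$. So the probability that some $r$ constraints have at least $5r/4$ repeats is at most

$$\Big(\frac{es2^t}r\Big)^r2^{tr}\Big(\frac rs\Big)^{5r/4}=\Big(e\,4^t(r/s)^{1/4}\Big)^r\le4^{-r}.$$

These probabilities sum to at most $1/3$. Fix an instance for which neither bad event occurs.

A *derivation* is a family $c=(c_e)$ with $c_e\in\mathcal C^\perp$. Its size is the number of nonzero $c_e$. The supports of the $c_e$ mark slots, and we let $\partial c$ be the set of variables marked an odd number of times. A derivation of size $r$ marks at least $3r$ slots. A variable marked $j\ge2$ times accounts for at least $j/2$ repeats. Hence

$$|\partial c|\ge r/2\qquad\text{for every derivation of size }r\le8D.\tag{12}$$

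**The pseudo-distribution.** Call a set $S$ of at most $2D$ variables *derivable* if $S=\partial c$ for some $c$ of size at most $4D$. By (12), this $c$ is unique. Define $L(\chi_S)=(-1)^{\sum_e\langle c_e,b_e\rangle}$ if $S$ is derivable, and $L(\chi_S)=0$ otherwise.

On sets of at most $D$ variables, write $S\sim S'$ if $S\triangle S'$ is derivable. If $S\sim S'\sim S''$, the sum of the two derivations has size at most $8D$ and boundary $S\triangle S''$. By (12), its size is in fact at most $4D$. So $\sim$ is an equivalence relation, and the signs multiply. The matrix $[L(\chi_S\chi_{S'})]$ is therefore a direct sum of positive semidefinite blocks of rank one.

Let $y_v$ be the indicator function of the partial assignment $v$. It has degree $t$. Set $\mu(S)=L(\prod_{v\in S}y_v)$. Adjacent vertices have $y_vy_{v'}=0$, so $\mu$ is a pseudo-distribution of level $\ell$.

The sum of $y_v$ over the $q$ vertices of a constraint $e$ is the indicator that $e$ is satisfied. This indicator is the average of $(-1)^{\langle c_e,b_e\rangle}\chi_{\partial c}$ over the derivations $c$ supported on $e$, so $L$ gives it the value 1. The density is therefore $1/q$. ∎

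## Appendix B. Proof of Lemma 5

For a positive semidefinite $N\times N$ matrix function $R$, put

$$\nu(R)=\mathbb E\operatorname{Tr}R,\qquad\|R\|_\infty=\max\|R\|,\qquad\Psi(R)=(\nu(R)\|R\|_\infty)^{1/2}.$$

Then $\|R\|_2\le\Psi(R)$ and $\nu(R)\le\sqrt N\,\Psi(R)$. For any matrix function $X$, put $\Omega(X)=\sum_S25^{|S|}\|\hat X(S)\|_F^2$.

Let $\mathbb E_E$ denote averaging over a set $E$ of coordinates. Parseval's identity gives

$$\mathbb E_E[XX^{\mathsf T}]=\sum_{A\subseteq E}X_{E,A}X_{E,A}^{\mathsf T},\qquad X_{E,A}=\sum_{S:\ S\cap E=A}\hat X(S)\chi_{S\setminus A}.\tag{13}$$

Average over a random $E$ and concatenate the blocks, weighted by the square roots of their probabilities. This shows that

$$T_t(XX^{\mathsf T})=X'X'^{\mathsf T}\quad\text{for some $X'$ with }\Omega(X')\le\Omega(X).\tag{14}$$

**A random colouring.** Let $J=\lceil\log_2(20h)\rceil$. Choose $\pi_j=2^j\pi_0$ for $0\le j\le J$ so that $\sum_j\pi_j=0.99$. Independently give each coordinate colour $j$ with probability $\pi_j$, and colour $*$ with probability $0.01$. Let $E_j$ be the set of coordinates with colour in $\{0,\dots,j\}$. Define $t_j$ by $e^{-t_j}=1-\sum_{i\le j}\pi_i$. Convexity of $-\log(1-u)$ gives $t_j\le5\cdot2^{j-J}$, so $ht_j\le2^j/4$.

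For a set $S$, let $n_j$ be the number of its elements of colour $j$. Put $b_j=30j^22^j$. We say that $S$ *fails at $j$* if $j$ is the first index with $n_j>b_j$, and that $S$ *passes* if there is no such index.

For $j\ge1$ and $a=1/(8j)$,

$$\mathbb E\big[(1-2a)^{n_{j-1}}(1+a)^{n_j}\big]=(1-2a\pi_{j-1}+a\pi_j)^{|S|}=1.$$

Failure at $j$ forces $n_{j-1}\le b_{j-1}$ and $n_j>b_j$. Markov's inequality therefore gives, for every $S$,

$$\Pr[S\text{ fails at }j]\le\exp\big(b_{j-1}(2a+4a^2)-b_j(a-a^2/2)\big)\le\exp\big(-\tfrac52\,2^j\big).\tag{15}$$

Since $\pi_J\ge0.495$, we also have

$$\mathbb E\big[25^{n_*}\mathbf 1_{S\text{ passes}}\big]\le2^{b_J}\,\mathbb E\big[25^{n_*}2^{-n_J}\big]=2^{b_J}(1.24-\pi_J/2)^{|S|}\le2^{b_J}.\tag{16}$$

**One step.** Given $R\succeq0$, let $X=R^{1/2}$. Let $R_j$ be the average, over colourings, of

$$\sum_{A\subseteq E_j:\ A\text{ fails at }j}X_{E_j,A}X_{E_j,A}^{\mathsf T}.$$

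This sum involves only the colour classes $0,\dots,j$, and it does not depend on the variables in $E_j$. Given these classes, each other coordinate lies in $E_J$ independently with probability $1-e^{-(t_J-t_j)}$. Apply (13) with $E=E_J$ and group the sets $A$ by where they fail. We obtain

$$T_{t_J}R=H_RH_R^{\mathsf T}+\sum_{j=0}^JT_{t_J-t_j}R_j,\tag{17}$$

where $H_R$ concatenates the weighted blocks $X_{E_J,A}$ for the sets $A$ that pass. By (16), $\Omega(H_R)\le2^{b_J}\nu(R)$.

We have $0\preceq R_j\preceq T_{t_j}R$, so neither $\nu$ nor $\|\cdot\|_\infty$ increases from $R$ to $R_j$. In each case one of the two decreases.

- For $j\ge1$ we have $\nu(R_j)=\sum_S\|\hat X(S)\|_F^2\Pr[S\text{ fails at }j]$. So (15) gives $\Psi(R_j)\le\exp(-\frac542^j)\Psi(R)$.
- Since $b_0=0$, the matrix $R_0$ is an average of variances $\mathbb E_{E_0}[X^2]-(\mathbb E_{E_0}X)^2$. Put $\sigma=\|R\|_\infty^{1/2}$, so that $0\preceq X\preceq\sigma I$. Each variance is at most $\mathbb E_{E_0}[(X-\frac\sigma2I)^2]\preceq\frac{\sigma^2}4I$. So $\Psi(R_0)\le\frac12\Psi(R)$.

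Together these give

$$\sum_{j=0}^Je^{ht_j}\Psi(R_j)\le\Big(\tfrac12e^{1/4}+\sum_{j\ge1}e^{-2^j}\Big)\Psi(R)\le\tfrac45\Psi(R).\tag{18}$$

**Iteration.** Build a tree with root $(Q,0)$. A node $(R,t)$ with $t<1$ has children $(R_j,t+t_j)$ for $0\le j\le J$, and a node with $t\ge1$ is a leaf. The tree is finite because $t_0>0$. Since $t_J\le5$, repeated use of (17) gives

$$T_6Q=\sum_{(R,t)\text{ internal}}T_{6-t-t_J}(H_RH_R^{\mathsf T})+\sum_{(R,t)\text{ leaf}}T_{6-t}R.$$

By (18), the sum of $e^{ht}\Psi(R)$ over all nodes is at most $5\Psi(Q)\le5\sqrt N$. So the sum over leaves has $\|\cdot\|_2$-norm at most $5\sqrt Ne^{-h}$. Also, the sum of $\nu(R)$ over all nodes is at most $5N$. By (14), the sum over internal nodes equals $ZZ^{\mathsf T}$ for some $Z$ with $\Omega(Z)\le5N2^{b_J}$.

**Truncation.** Bonami's inequality says that $\|f\|_4\le3^{r/2}\|f\|_2$ for a scalar function $f$ of degree $r$ [OD14, Chapter 9]. It extends to matrix functions by the triangle inequality, applied to the sum of the squared entries. The part of $Z$ of degree exactly $r$ therefore has $\|\cdot\|_4$-norm at most

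$$(\sqrt3/5)^r\,\Omega(Z)^{1/2}\le2^{-r}\,\Omega(Z)^{1/2}.$$

Let $H$ be the part of $Z$ of degree at most $r_0=b_J+2^J=O(h\log^2h)$. Then

$$\|ZZ^{\mathsf T}-HH^{\mathsf T}\|_2\le(\|Z\|_4+\|H\|_4)\,\|Z-H\|_4\le4\cdot2^{-r_0}\,\Omega(Z)\le20Ne^{-h}.$$

Adding the contribution of the leaves proves the lemma. ∎
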